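# THE MODULUS OF CONTINUITY OF THE INFORMATION DIVERGENCE FROM BINARY INTERACTION MODELS

Claude

*Autonomous unpublished manuscript*

The positive probability measures on $\{0,1\}^n$ with interactions of order at most $k$ form an exponential family $\mathcal E$ of dimension $d-1\sim n^k/k!$. Matúš described how the information divergence from an exponential family behaves along a fixed segment. It is determined here, to the leading order, how far estimates of this kind can be made uniform for $\mathcal E$. If $k\geqslant2$ and $0\leqslant\sigma\leqslant1$ are fixed and $n$ grows, then the largest change of the divergence under perturbations of size $d^{-\sigma d/2}$ in variation is $[(1-\sigma)^{1/k}+o(1)]\,n\ln2$. The same formula gives the supremum of the divergence over the neighborhood of $\mathcal E$ of this radius. In particular, the global maximum is approached within a factor $1-o(1)$ at distance at most $2^{-n^k}$ from the family. The upper bound rests on a Remez type inequality, with the optimal exponent, for polynomials bounded on a large spanning subset of the cube.

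*Keywords:* Kullback–Leibler divergence, exponential family, hierarchical model, Ising model, maximum entropy, modulus of continuity, Remez inequality

*AMS Subject Classification:* 94A17, 62B10, 41A17, 52B12

## 1. INTRODUCTION

Fix an integer $k\geqslant2$ and let $Z=\{0,1\}^n$. For $A\subseteq[n]=\{1,\dots,n\}$ write $z^A=\prod_{i\in A}z_i$. The statistic $f(z)=(z^A)_{|A|\leqslant k}$ has $d=\sum_{j\leqslant k}\binom nj$ coordinates. The space $\mathcal W$ of the polynomials

$$w(z)=\sum\nolimits_{|A|\leqslant k}w_A\,z^A,\qquad z\in Z,$$

is identified with $\mathbb R^d$ through the coefficients. The *$k$-interaction model* $\mathcal E$ is the exponential family of those probability measures (pm's) on $Z$ that have the form $e^{-w}$ with $w\in\mathcal W$. The divergence of a pm $P$ from the model is

$$D(P\|\mathcal E)=\inf_{Q\in\mathcal E}\ \sum\nolimits_{z}P(z)\ln\frac{P(z)}{Q(z)}.$$

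It lies between $0$ and $n\ln2$, and measures the dependence in $P$ that is not explained by the marginals of order $k$ [17]. Its maximization was proposed by Ay [3] and studied further in [1, 13, 16].

For any exponential family on a finite set, Matúš [13, Theorems 3.1 and 4.1] expanded the divergence along segments. When $P$ is replaced by $P+\varepsilon(R-P)$, the divergence changes by $c\,\varepsilon\ln\frac1\varepsilon+O(\varepsilon)$, where $c$ is given explicitly in polyhedral terms. The expansion concerns fixed $P$, $R$ and a fixed family. It does not tell how small $\varepsilon$ must be for the change to be small.

The subject of this work is the best bound that holds uniformly over the pm's,

$$\omega_n(\varepsilon)=\max\big\{\,|D(P\|\mathcal E)-D(R\|\mathcal E)|\colon\ \|P-R\|\leqslant\varepsilon\,\big\},$$

where $\|P-R\|=\sum_z|P(z)-R(z)|$. It dominates the value of the maximization problem restricted to a neighborhood of the model,

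$$D_n(\varepsilon)=\sup\big\{\,D(P\|\mathcal E)\colon\ \|P-Q\|\leqslant\varepsilon\text{ for some }Q\in\mathcal E\,\big\}.$$

The main result is that for fixed $k\geqslant2$ and $0\leqslant\sigma\leqslant1$

$$\lim_{n\to\infty}\frac{\omega_n(d^{-\sigma d/2})}{n\ln2}=\lim_{n\to\infty}\frac{D_n(d^{-\sigma d/2})}{n\ln2}=(1-\sigma)^{1/k}.\tag{1}$$

Thus the trivial bound $n\ln2$ is asymptotically the best possible one as long as $\ln\frac1\varepsilon=o(n^k\ln n)$, and the transition to stability follows an explicit curve.

Section 2 collects standard facts. Section 3 presents an inequality for polynomials on the cube and deduces from it that a large maximum entropy cannot drop under a small perturbation. Theorem 4.1 in Section 4 provides the matching examples. The two bounds are combined in Section 5, whose remarks discuss earlier work. Sections 6 and 7 contain the two longer proofs.

## 2. PRELIMINARIES

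Asymptotic notation refers to $n\to\infty$, with $k$ and the real parameters of a statement fixed. The mean of a function $g$ under $P$ is denoted by $P[g]$, the entropy of $P$ by $H(P)$, and the point of $Z$ with ones exactly in $A$ by $1_A$. Polynomials on a cube are always reduced to the multilinear form. A *quadratic* is a polynomial of degree at most two.

For the first assertion see [6] or [13, Section 2].

**Fact 2.1.** For every pm $P$ the closure $cl(\mathcal E)$ contains a unique pm $\Pi_P$ with $\Pi_P[f]=P[f]$. It has the largest entropy among the pm's with this mean of $f$, and

$$D(P\|\mathcal E)+H(P)=H(\Pi_P)=\inf\{P[w]\colon e^{-w}\in\mathcal E\}.$$

The number $-H(\Pi_P)$ is the value at $P[f]$ of the conjugate $\Lambda^*$ studied in [13]. The other term $H(P)$ is stable, by [5, Lemma 2.7].

**Fact 2.2.** If $\|P-R\|\leqslant\varepsilon\leqslant\frac12$ then $|H(P)-H(R)|\leqslant\varepsilon\ln(2^n/\varepsilon)$.

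The next two facts are Cramer's rule combined with Hadamard's inequality, and Möbius inversion.

**Fact 2.3.** If a vector of $\{0,1\}^r$ is in the linear span of a set $S\subseteq\{0,1\}^r$, then it is a linear combination of $S$ in which the absolute values of the coefficients sum to at most $r^{1+r/2}$.

**Fact 2.4.** $w_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\,w(1_B)$.

**Fact 2.5.** Let $X\subseteq Z$ be the zero set of a nonnegative polynomial $g$ of degree at most $l$. If $w$ has degree at most $l$ and is nonnegative on $X$, then some polynomial of degree at most $l$ equals $w$ on $X$ and is positive on $Z\setminus X$.

Indeed, it suffices to add a large multiple of $g$ to $w$. In particular, zero sets of nonnegative quadratics can be built by imposing constraints one after another.

A set $T\subseteq Z$ is called *spanning* if $f(T)$ spans $\mathbb R^d$. By Fact 2.4, $Z$ is spanning.

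## 3. STABILITY OF THE MAXIMUM ENTROPY

By Fact 2.3, a polynomial from $\mathcal W$ that is bounded by one on a spanning set is bounded by $d^{1+d/2}$ on $Z$. The exponent can be lowered when the set is large, whatever its structure is.

**Theorem 3.1.** Let $0\leqslant\alpha\leqslant1$ and $\delta>0$. If $n$ is sufficiently large then every spanning set $T$ with $|T|\geqslant2^{\alpha n}$ satisfies

$$\max\nolimits_Z|w|\leqslant d^{(1-\alpha^k+\delta)d/2}\,\max\nolimits_T|w|,\qquad w\in\mathcal W.$$

The proof is postponed to Section 6. The following consequence gives the upper bound in (1).

**Theorem 3.2.** Let $0\leqslant\alpha\leqslant1$, $\sigma>1-\alpha^k$ and $n$ be sufficiently large. If $\|P-R\|\leqslant d^{-\sigma d/2}$, and either $\alpha=0$ or $H(\Pi_P)\geqslant\alpha n\ln2+1$, then

$$H(\Pi_R)\geqslant H(\Pi_P)-2^{-n}.$$

*Proof.* Let $\Pi=\Pi_P$ and $S=\{z\colon\Pi(z)\geqslant4^{-n}\}$. Since $\Pi(Z\setminus S)\leqslant2^{-n}$, the set $S$ is nonempty and $H(\Pi)\leqslant\ln|S|+1$. Hence $|S|\geqslant2^{\alpha n}$.

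Let $u\colon Z\to\mathbb R$ have the smallest Euclidean norm $\|u\|_2$ subject to

$$\sum\nolimits_zu(z)f(z)=R[f]-P[f],\qquad u\geqslant-\Pi\ \text{ on }Z\setminus S.$$

These constraints are feasible because $R-\Pi$ satisfies them. By the Kuhn–Tucker conditions, some $w\in\mathcal W$ satisfies $w\leqslant u$ on $Z$, with equality on $S'=S\cup\{z\colon u(z)>-\Pi(z)\}$. The polynomials with these properties form a polyhedron without lines, so $w$ can be taken to be its vertex. Then $T=\{z\colon w(z)=u(z)\}$ is spanning and contains $S$.

Outside $S'$ one has $w\leqslant u=-\Pi\leqslant0$, and therefore $u^2\leqslant uw$ on the whole of $Z$. Theorem 3.1 with $2\delta=\sigma-1+\alpha^k$ gives

$$\|u\|_2^2\leqslant\sum\nolimits_zu(z)w(z)=R[w]-P[w]\leqslant d^{-\sigma d/2}\max\nolimits_Z|w|\leqslant d^{-\delta d/2}\,\|u\|_2 .$$

Thus $\sum_z|u(z)|\leqslant2^{n/2}d^{-\delta d/2}\leqslant4^{-n}$ for large $n$. It follows that $\Pi+u$ is nonnegative also on $S$. As $f$ has a constant coordinate, $\Pi+u$ is a pm, and its mean of $f$ is $R[f]$. By Facts 2.1 and 2.2, $H(\Pi_R)\geqslant H(\Pi+u)\geqslant H(\Pi)-2^{-n}$. □

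## 4. CONTAMINATION BY A SINGLE POINT

The threshold $1-\alpha^k$ in Theorem 3.2 is reached already on segments that join a pm from $cl(\mathcal E)$ to a point mass $\delta_{z^*}$.

**Theorem 4.1.** Let $k\geqslant2$ and $0<\alpha<1$. For all large $n$ there exist $Q\in cl(\mathcal E)$, a point $z^*\in Z$ and a number

$$\varepsilon=d^{-(1-\alpha^k+o(1))d/2}$$

such that $H(Q)=o(n)$ and the pm $P=(1-\varepsilon)Q+\varepsilon\,\delta_{z^*}$ satisfies

$$H(\Pi_P)\geqslant D(P\|\mathcal E)\geqslant(\alpha-o(1))\,n\ln2 .$$

The construction is presented in Section 7, which does not depend on Sections 3 and 6. The entropy of $\Pi_P$ is carried by about $\alpha n$ coordinates, and about $\alpha^kd$ monomials involve only these coordinates. Almost every one of the other monomials is used to amplify the perturbation by a factor $d^{1/2-o(1)}$.

## 5. THE MODULUS OF CONTINUITY

**Theorem 5.1.** Let $k\geqslant2$ and $\sigma\geqslant0$ be fixed and $\varepsilon_n=d^{-(\sigma+o(1))d/2}$. If $\sigma\leqslant1$ then both $\omega_n(\varepsilon_n)$ and $D_n(\varepsilon_n)$ are equal to

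$$\big[(1-\sigma)^{1/k}+o(1)\big]\,n\ln2 .$$

If $\sigma>1$ then both tend to zero.

*Proof.* Since $D_n\leqslant\omega_n$, it suffices to bound $\omega_n$ from above and $D_n$ from below.

The upper bound is trivial for $\sigma=0$. Let $\sigma>0$ and $\|P-R\|\leqslant\varepsilon_n$, and assume by symmetry that $H(\Pi_P)\geqslant H(\Pi_R)$. By Facts 2.1 and 2.2, uniformly in $P$ and $R$,

$$|D(P\|\mathcal E)-D(R\|\mathcal E)|\leqslant H(\Pi_P)-H(\Pi_R)+o(1).$$

Theorem 3.2 is now applied with a slightly decreased $\sigma$. If $\sigma>1$, take $\alpha=0$ to see that the right-hand side is $o(1)$. If $\sigma\leqslant1$, take any $\alpha$ with $(1-\sigma)^{1/k}<\alpha\leqslant1$. Then either $H(\Pi_P)<\alpha n\ln2+1$ or the difference of the entropies is at most $2^{-n}$. In both cases the right-hand side is at most $\alpha n\ln2+O(1)$.

The lower bound is needed only for $\sigma<1$. For $0<\alpha<(1-\sigma)^{1/k}$ and large $n$, the pm's of Theorem 4.1 satisfy $\|P-Q\|\leqslant2\varepsilon<\varepsilon_n$. As $Q$ is a limit of pm's from $\mathcal E$, it follows that $D_n(\varepsilon_n)\geqslant(\alpha-o(1))\,n\ln2$. □

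**Remark 5.2.** For $0\leqslant\alpha<1$ the number $1-\alpha^k$ in Theorem 3.1 cannot be replaced by a smaller one. Otherwise the proof of Theorem 3.2 would work with that smaller threshold. Its conclusion, however, fails for the pm's $P$ and $R=Q$ obtained from Theorem 4.1 with a slightly larger $\alpha$.

**Remark 5.3.** The expansions of [13], and their refinements in [14], hold along a fixed segment. By Theorem 5.1, a uniform counterpart $\omega_n(\varepsilon)\leqslant c_n\,\varepsilon\ln\frac1\varepsilon$, $\varepsilon\leqslant\frac12$, requires $c_n\geqslant d^{(1-o(1))d/2}$. The case $\sigma=0$ shows that the divergence is within a factor $1-o(1)$ of its global maximum at some pm's whose distance from $\mathcal E$ is at most $2^{-n^k}$. No claim is made about the position of the exact maximizers.

**Remark 5.4.** The closest earlier result on stability is due to Straszak and Vishnoi [18]. They proved that the maximum entropy pm is stable, with polynomial constants, when the convex support has facets with polynomially bounded integer coefficients. They also gave examples of other supports for which nearly optimal parameters must be very large; see [7] for further examples of this kind. Estimates that use only Hadamard's bound do not reach the range $\sigma<1$. The assertion of Theorem 5.1 for $\sigma>1$ needs nothing more than that bound and is included for completeness. The contribution here is the pair of matching bounds for $\sigma\leqslant1$.

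**Remark 5.5.** Several ideas in the proofs have precedents.

- Geometric growth along a chain of coefficients, up to Hadamard's bound, goes back to Håstad [9] and Alon and Vu [2] for linear forms. Podolskii [15] obtained weights $n^{\Omega(n^k)}$ for threshold polynomials of degree $k$.
- Lemma 7.3 is a variant of the second moment argument for random subset sums in [11].
- The proof of Theorem 3.2 is a local form of Hoffman's error bound [10].
- Integrals like that of Lemma 6.2 are familiar from the Fourier approach to concentration functions [8].

For Remez type inequalities on discrete sets in general see [4].

**Example 5.6.** For the Ising model, $k=2$, one has $d^{d/2}=n^{(1+o(1))n^2/2}$. If $0\leqslant c\leqslant\frac12$, the supremum of the divergence within distance $n^{-cn^2}$ from the model is $[\sqrt{1-2c}+o(1)]\,n\ln2$. It is asymptotically half of the global maximum when $c=\frac38$.

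Nothing similar happens for $k=1$. There $H(\Pi_P)$ is the sum of the entropies of the one-dimensional marginals, and $\omega_n(\varepsilon)=O(n\,\varepsilon\ln\frac1\varepsilon)$ for $\varepsilon\leqslant\frac12$.

## 6. PROOF OF THEOREM 3.1

The proof compares two volumes. A polynomial that is small on $T$ and huge elsewhere makes the ellipsoid of the polynomials that are small on $T$ large. On the other hand, when the coefficients are read modulo one, few polynomials are nearly integer on a large set.

For a measure $\mu$ on $\{0,1\}^m$ and a binary word $y$ of length at most $m$, let $\mu(y)$ be the mass of the extensions of $y$. For $j\in[m]$ and an integer $t\geqslant0$ put

$$v_j(t)=\sum\nolimits_y\frac{\mu(y0)\,\mu(y1)}{\mu(y)},$$

summing over the words $y$ of length $j-1$ with $0<\mu(y)\leqslant2^{-t}$.

**Lemma 6.1.** Let $0<\beta,\gamma\leqslant1$ and $n$ be sufficiently large in terms of $\beta$ and $\gamma$. If $m\leqslant n$, the total mass of $\mu$ is $\gamma$ and its atoms are at most $2^{-s}$, then $v_j(t)\geqslant\gamma\beta^2$ for at least $s-t-3\beta n$ indices $j$.

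*Proof.* Let $X$ have the distribution $\mu/\gamma$. Put $L_j=-\log_2\mu(X_1\dots X_j)$ and $\Delta_j=L_j-L_{j-1}\geqslant0$. Then $L_0=\log_2\frac1\gamma$ and $L_m\geqslant s$. Considering the first index at which $L_j$ reaches $t$,

$$\sum\nolimits_j\mathbf 1\{L_{j-1}\geqslant t\}\,\Delta_j\geqslant s-t-L_0-\max\nolimits_j\Delta_j .$$

Since $\mathbb E\,2^{\Delta_j}\leqslant2$, Jensen's inequality gives $\mathbb E\max_j\Delta_j\leqslant\log_22n$.

Given $X_1\dots X_{j-1}=y$, the mean of $\Delta_j$ is the binary entropy, in bits, of $p=\mu(y1)/\mu(y)$. This is at most $2\sqrt{p(1-p)}\leqslant1$, see [12]. Hence the mean of the $j$th summand is at most $\min\{1,2\sqrt{v_j(t)/\gamma}\}$. The number of the indices in question is therefore at least $s-t-\log_2(2n/\gamma)-2\beta n$. □

Let $\mathbb T_{m,l}$ be the torus of the polynomials on $\{0,1\}^m$ of degree at most $l$ with coefficients in $\mathbb R/\mathbb Z$, endowed with the uniform pm. Write $e(t)=e^{2\pi it}$. For a complex function $\phi$ on $\{0,1\}^m$ let $\|\phi\|=\sum_x|\phi(x)|$ and

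$$c(w,\phi)=\sum\nolimits_x\big[\,|\phi(x)|-\operatorname{Re}\phi(x)\,e(w(x))\,\big],\qquad w\in\mathbb T_{m,l}.$$

The summands are nonnegative. Therefore $c(w,\phi)$ does not increase when $\phi$ is multiplied by a function with values in $[0,1]$.

**Lemma 6.2.** Let $l\geqslant0$, $0<\gamma,\delta\leqslant1$, and $n$ be sufficiently large in terms of $l,\gamma,\delta$. If $N\geqslant n^l\ln^2n$, the integers $m,s$ are between $0$ and $n$, $\|\phi\|\geqslant\gamma$ and $|\phi|\leqslant2^{-s}$, then

$$\int_{\mathbb T_{m,l}}\exp(-N\,c(w,\phi))\,dw\leqslant N^{-[\binom sl-\delta n^l]/2}.$$

*Proof.* Scaling $\phi$ down, assume $\|\phi\|=\gamma$. The proof is by induction on $l$. For $l=0$ there is $\theta$ with $c(w,\phi)\geqslant\gamma(1-|\cos2\pi(w+\theta)|)$. The integral is then $O((\gamma N)^{-1/2})$, which suffices.

Let $l\geqslant1$, $\mu=|\phi|$, $\beta=\delta/6$ and $\gamma'=\gamma\beta^2/2$. Let $G$ be the set of $j$ with $v_j(0)\geqslant2\gamma'$. For $j\in G$ let $s_j$ be the largest integer $t\leqslant n$ with $v_j(t)\geqslant2\gamma'$. Put $u=\max\{0,\lfloor s-3\beta n\rfloor\}$. By Lemma 6.1, the $i$th largest of the numbers $s_j$ is at least $u-i$ for $1\leqslant i\leqslant u$. Hence

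$$\sum_{j\in G}\binom{s_j}{l-1}\geqslant\sum_{t<u}\binom t{l-1}=\binom ul\geqslant\binom sl-4\beta n^l .\tag{2}$$

Write $w=w_0+\sum_{j\in[m]}x_j\,w_j(x_1,\dots,x_{j-1})$. Here $w_0\in\mathbb R/\mathbb Z$ and $w_j\in\mathbb T_{j-1,l-1}$ are independent and uniform. Extend $\phi$ to shorter words by

$$\phi(y)=\phi(y0)+\phi(y1)\,e(w_j(y)),\qquad y\in\{0,1\}^{j-1}.$$

Then $|\phi(y)|\leqslant\mu(y)$, and the value at the empty word is $\sum_x\phi(x)\,e(w(x)-w_0)$. With the convention $0/0=0$ put

$$\eta_j=\sum_{y\in\{0,1\}^j}\big[\mu(y)-|\phi(y)|\big],\qquad\psi_j(y)=\frac{\phi(y1)\,\overline{\phi(y0)}}{|\phi(y1)|+|\phi(y0)|},\quad y\in\{0,1\}^{j-1}.$$

Both $\eta_j$ and $\psi_j$ depend only on $w_{j+1},\dots,w_m$. Moreover, $\eta_m=0$ and $\eta_0\leqslant c(w,\phi)$. For complex $a,b$, not both zero,

$$|a|+|b|-|a+b|=\frac{2\,(|ab|-\operatorname{Re}a\bar b)}{|a|+|b|+|a+b|}\geqslant\frac{|ab|-\operatorname{Re}a\bar b}{|a|+|b|}.$$

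Taking $a=\phi(y1)e(w_j(y))$ and $b=\phi(y0)$, and summing over $y$, gives $\eta_{j-1}-\eta_j\geqslant c(w_j,\psi_j)\geqslant0$. Thus $c(w,\phi)$ dominates every $\eta_j$ and also $\sum_jc(w_j,\psi_j)$, so that

$$\exp(-Nc(w,\phi))\leqslant e^{-N\gamma'}+\prod_{j\in G}\mathbf 1\{\eta_j\leqslant\gamma'\}\exp(-Nc(w_j,\psi_j)).\tag{3}$$

Suppose $j\in G$ and $\eta_j\leqslant\gamma'$. The restriction of $\psi_j$ to the words with $\mu(y)\leqslant2^{-s_j}$ is bounded by $2^{-s_j}$. The function $ab/(a+b)$ of $a,b\geqslant0$ is 1-Lipschitz in each variable, so the norm of this restriction is at least $v_j(s_j)-\eta_j\geqslant\gamma'$. Apply the induction hypothesis with $l-1,\gamma',\beta$. It shows that for any $w_{j+1},\dots,w_m$ the integral of the $j$th factor in (3) over $w_j$ is at most

$$N^{-[\binom{s_j}{l-1}-\beta n^{l-1}]/2}.$$

Integrating (3) over $w_1,w_2,\dots$ in this order and using (2), the integral of the lemma is at most

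$$e^{-N\gamma'}+N^{-[\binom sl-5\beta n^l]/2}.$$

For large $n$ the assumption on $N$ implies $e^{-N\gamma'}\leqslant N^{-n^l}$, so the first term does not exceed the second one. The assertion follows from $2\leqslant N^{\beta n^l/2}$. □

*Proof of Theorem 3.1.* Let $\mu$ be the uniform pm on $T$, and let $B\subseteq T$ be a spanning set of $d$ points. The quadratic form

$$q(w)=\mu[w^2]+\tfrac1d\sum\nolimits_{z\in B}w(z)^2,\qquad w\in\mathbb R^d,$$

is positive definite and has trace at most $2d$. If $\lambda$ is its least eigenvalue, then the inequality of arithmetic and geometric means for the other eigenvalues gives $\det q\leqslant4^d\lambda$.

Let $N=n^k\ln^2n$, which is at least $d$ for large $n$. Since $1-\cos2\pi t\leqslant2\pi^2t^2$,

$$2\pi^2N\,q(w)\geqslant N\,c(w,\mu)+\sum\nolimits_{z\in B}w(z)^2 .$$

The first term on the right is $\mathbb Z^d$-periodic. Different polynomials $v\in\mathbb Z^d$ have different integer vectors of values on $B$. As $\sum_{j\in\mathbb Z}e^{-(t+j)^2}\leqslant3$ for all real $t$,

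$$\sum_{v\in\mathbb Z^d}\exp\Big(-\sum_{z\in B}(w(z)+v(z))^2\Big)\leqslant3^d,\qquad w\in\mathbb R^d.$$

Therefore

$$(2\pi N)^{-d/2}(\det q)^{-1/2}=\int_{\mathbb R^d}e^{-2\pi^2Nq(w)}\,dw\leqslant3^d\int_{\mathbb T_{n,k}}e^{-Nc(w,\mu)}\,dw .$$

By Lemma 6.2 with $s=\lfloor\alpha n\rfloor$, the last integral is at most $N^{-(\alpha^k-o(1))d/2}$, uniformly in $T$. Since $\ln N\sim\ln d$, it follows that $\lambda^{-1/2}\leqslant d^{(1-\alpha^k+o(1))d/2}$. Finally, for every $z\in Z$,

$$w(z)^2\leqslant d\sum\nolimits_Aw_A^2\leqslant d\,q(w)/\lambda\leqslant(2d/\lambda)\max\nolimits_Tw^2 .\qquad\square$$

## 7. PROOF OF THEOREM 4.1

By Fact 2.1, a lower bound on $H(\Pi_P)$ follows if $P[w]\geqslant(1-o(1))R_0[w]$ for all nonnegative $w\in\mathcal W$, where $R_0$ is a pm of large entropy. Lemmas 7.1 and 7.2 force the coefficients of such polynomials to grow along a prescribed chain, at the cost of $o(n)$ auxiliary coordinates. Lemma 7.3 supplies $R_0$ together with a pm of small entropy that has almost the same moments.

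**Lemma 7.1.** Let $K$ be an integer, $2\leqslant K\leqslant\sqrt n$. There exist $r=O(K\sqrt n)$, a set $S\subseteq\{0,1\}^r$ of $O(n)$ points, partitioned into $\{0\}$, a set $S_0$ and $n$ points $s_1,\dots,s_n$, and linear forms $\chi,\gamma_0,\dots,\gamma_n$ on $\mathbb R^r$, with the following properties.

*(i)* $S$ is the zero set of a nonnegative quadratic on $\{0,1\}^r$, and every real function on $S$ extends to a quadratic.

*(ii)* $\chi=1$ on $S\setminus\{0\}$, and $s_1,\dots,s_n$ are in the linear span of $S_0$.

*(iii)* For $i\in[n]$ the form $\gamma_i$ equals $K$ at $s_i$, and $0$ or $1$ elsewhere on $S$. The form $\gamma_0$ equals $2$ at $s_1,\dots,s_n$, and $0$ or $1$ on $S_0$.

*Proof.* Take a prime $q$ between $2\sqrt n$ and $5\sqrt n$, and identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$. For $a,b\in\mathbb Z_q$ let $v_t=a+tb\bmod q$ for $0\leqslant t<K$, and $v_\infty=b$. Let $s(a,b)$ be the binary vector with the coordinates

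$$\chi=1,\qquad p_{t,v}=\mathbf 1\{v_t=v\},\qquad c_t=(v_t+v_\infty-v_{t+1})/q .$$

Here $p_{t,v}$ is defined for $t\in\{0,\dots,K-1,\infty\}$ and $v\in\mathbb Z_q$, and $c_t$ for $0\leqslant t<K-1$. These vectors and $0$ are precisely the binary solutions of the linear equations

$$\sum\nolimits_vp_{t,v}=\chi,\qquad\sum\nolimits_vv\,(p_{t,v}+p_{\infty,v}-p_{t+1,v})=q\,c_t .$$

Let $S_0$ consist of the $s(a,b)$ with $a=0$ or $b<K$. Choose $s_1,\dots,s_n$ among the remaining $(q-1)(q-K)\geqslant n$ vectors.

On the set of solutions, $1-\chi$ and the products $p_{0,a}\,p_{\infty,b}$ are the indicators of the single points. Adding the products for the unused pairs $(a,b)$ to the squared residuals of the equations gives a quadratic with the zero set $S$. This proves *(i)*.

For $s_i=s(a,b)$ let $\gamma_i=\sum_{t<K}p_{t,a+tb}$, and let $\gamma_0=\sum_{v\neq0}p_{0,v}+\sum_{v\geqslant K}p_{\infty,v}$. Two different lines over $\mathbb Z_q$ share at most one point, whence *(iii)*.

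The value of any linear form at $s(a,b)$ can be written as $g(a,b)=g_\infty(b)+\sum_{t<K}g_t(a+tb)$. Suppose it vanishes on $S_0$. Then $g'(a,b)=g(a+1,b)-g(a,b)$ vanishes for $b<K$ and is a sum of functions of $a+tb$, $t<K$. The operator sending a function $F(a,b)$ to $F(a-t,b+1)-F(a,b)$ annihilates the $t$th summand. These $K$ operators commute, so their product annihilates $g'$. This expresses $g'(\cdot,b+K)$ linearly through $g'(\cdot,b),\dots,g'(\cdot,b+K-1)$. Hence $g'=0$ and $g(a,b)=g(0,b)=0$ for all $a,b$, which proves *(ii)*. □

Let $V\subseteq[n]$. A *rule* is a $k$-tuple of mappings $\tau_t\colon J_t\to V$, each injective or constant, such that the $2k$ sets $J_t$ and $\tau_t(J_t)$ are nonempty, pairwise disjoint subsets of $V$. Its *steps* are the pairs

$$I=\{i_1,\dots,i_k\},\qquad I'=\{\tau_1(i_1),\dots,\tau_k(i_k)\},\qquad i_t\in J_t .$$

Suppose that $h\geqslant1$ rules are given. Suppose also that $[n]\setminus V$ consists of one coordinate $\zeta$ and of $kh$ *registers* with $r$ coordinates each, one for every mapping of every rule. The points of $Z$ are then written as $(x,\zeta,s)$, where $x\in\{0,1\}^V$ and $s$ lists the contents of the registers. Put

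$$\lambda=K-1,\qquad C=(1+r^{1+r/2})^k+(4\lambda)^k .$$

**Lemma 7.2.** Let $W(x)=\sum_{A\subseteq V,\,|A|=k}W_A\,x^A$ have nonnegative coefficients, and assume that for every step $(I,I')$

$$W_{I'}\geqslant\lambda^kW_I,\qquad W_A=0\ \text{ for all other $k$-subsets $A$ of }I\cup I'.\tag{4}$$

Let $W'(x)$ have degree less than $k$, and $W+W'\geqslant0$ on $\{0,1\}^V$. Then there exist a set $Y\subseteq Z$ of $O(hn^k)$ points and a nonnegative $w^*\in\mathcal W$ that vanishes on $Y$ and satisfies $w^*(x,1,0)=W(x)+W'(x)$. Moreover, every nonnegative $w\in\mathcal W$ satisfies, with $\Omega=\max_Yw$,

$$|w_A-w(1_A)|\leqslant2^k\,\Omega\qquad\text{for all $k$-subsets $A$ of $V$},\tag{5}$$

$$w_{I'}\geqslant\lambda^k\,w_I-C\,\Omega\qquad\text{for all steps }(I,I').\tag{6}$$

*Proof.* A set $X\subseteq Z$ is defined by three constraints.

First, the register of each mapping $\tau_t$ holds a vector of $\{0\}\cup S_0\cup\{s_i\colon i\in J_t\}$.

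Second, $\chi$ takes the same value on the $k$ registers of any rule. The rule is *active* if this value is one. At most one rule is active, and none is when $\zeta=1$.

Third, an active rule whose registers hold $s^1,\dots,s^k$ determines $x$. Namely, $x_v=1$ if and only if $\ell_v>0$, where

$$\ell_v=\begin{cases}(2\gamma_v-\chi)(s^1),&v\in J_1,\\(\chi-2\gamma_v)(s^t),&v\in J_t,\ t\geqslant2,\\(2\gamma_i-3\chi)(s^t),&v=\tau_t(i),\ \tau_t\text{ injective},\\(2\gamma_0-3\chi)(s^t),&v\in\tau_t(J_t),\ \tau_t\text{ not injective},\\-\chi(s^1),&\text{otherwise.}\end{cases}$$

By Lemma 7.1 *(i)* and Fact 2.5, the first two constraints define the zero set of a nonnegative quadratic. On this set the forms $\ell_v$ of an active rule are nonzero, and those of the other rules vanish. Consider there the sum of $\max\{\ell_v,0\}-x_v\ell_v$ over all rules and all $v\in V$. It is nonnegative and vanishes exactly when the third constraint holds. It agrees with a quadratic, because each $\ell_v$ depends on a single register. Hence $X$ is the zero set of a nonnegative quadratic. It contains all points $(x,\zeta,0)$.

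For a mapping $\tau_t$ define a linear map $M_t\colon\mathbb R^r\to\mathbb R^V$. Its coordinate $v\in J_t$ is $\gamma_v$ if $t=1$ and $\chi-\gamma_v$ if $t\geqslant2$, and its other coordinates vanish. Let $y=x-\sum M_ts^t$, summing over all registers of all rules. This is a linear function of the point of $Z$. On $X$ it equals $x$ if no rule is active. If a rule is active, Lemma 7.1 *(iii)* gives $y=\sum_t\xi_t(s^t)$, where $\xi_t=0$ on $S_0$ and, in terms of the unit vectors $e_v$,

$$\xi_1(s_i)=e_{\tau_1(i)}-\lambda e_i,\qquad\xi_t(s_i)=e_{\tau_t(i)}+\lambda e_i,\quad t\geqslant2 .$$

The polynomial $W(y)+\zeta\,W'(x)$ has degree at most $k$. It is nonnegative on $X$, as seen in three cases.

- If no rule is active, it equals $W(x)$ or $W(x)+W'(x)$.
- If a rule is active and $s^t=s_{i_t}$ for all $t$, it equals $W_{I'}-\lambda^kW_I$ for the corresponding step, by (4).
- If a rule is active and some $s^t$ is in $S_0$, it vanishes by (4). Indeed, the support of $y$ lies in $I\cup I'$ for some step and contains neither $I$ nor $I'$.

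Fact 2.5 now provides $w^*$. Let $Y$ consist of the points of the third case and of the points $1_A$, $A\subseteq V$, such that either $|A|<k$, or $|A|=k$ and $W_A=0$. Then $w^*$ vanishes on $Y$, and (5) follows from Fact 2.4.

To prove (6), fix a rule and its step given by $i_1,\dots,i_k$. The points of $X$ at which this rule is active have the form $z_1(s^1)+\dots+z_k(s^k)$. Here the vector $z_t(s)\in\mathbb R^n$ has the part $\xi_t(s)+M_ts$ in $V$, the part $s$ in the register of $\tau_t$, and zeros elsewhere.

By Lemma 7.1 *(ii)* and Fact 2.3, there is a signed measure $\kappa_t$ on $S_0\cup\{s_{i_t}\}$ with

$$\kappa_t(s_{i_t})=1,\qquad\sum\nolimits_s\kappa_t(s)\,s=0,\qquad\sum\nolimits_s|\kappa_t(s)|\leqslant1+r^{1+r/2}.$$

Applying $\chi$ shows that its total mass is zero. Also, $\sum_s\kappa_t(s)z_t(s)=\xi_t(s_{i_t})$.

Regard $w$ as a multilinear polynomial on $\mathbb R^n$, and expand $w(z_1+\dots+z_k)$ in the coordinates of the vectors $z_t$. The monomials that miss some $z_t$ have zero integral with respect to $\kappa_1\times\dots\times\kappa_k$. The others sum to the derivative $\partial_{z_1}\cdots\partial_{z_k}w$, which is linear in each $z_t$. The integral is therefore

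$$\partial_{\xi_1(s_{i_1})}\cdots\partial_{\xi_k(s_{i_k})}w=w_{I'}-\lambda^kw_I+\sum\nolimits_A\pm\lambda^{|A\cap I|}w_A,$$

where $A$ runs over $2^k-2$ other $k$-subsets of $I\cup I'$. For these sets $W_A=0$, so $|w_A|\leqslant2^k\Omega$ by Fact 2.4.

On the other hand, all atoms of the product measure but one correspond to points of $Y$. The exceptional atom has weight one, and $w$ is nonnegative there. Hence the integral is at least $-(1+r^{1+r/2})^k\,\Omega$, and (6) follows. □

**Lemma 7.3.** For large $m$ there exist nonnegative integers $a_1,\dots,a_m$, not all zero, and pm's $Q_*$, $R_*$ on $\{0,1\}^m$ with the following properties.

*(i)* The set $G=\{x\colon\sum_ia_i(2x_i-1)=0\}$ carries $Q_*$, and $\ln|G|=o(m)$.

*(ii)* $H(R_*)=m\ln2-o(m)$.

*(iii)* $Q_*[x_i]=R_*[x_i]=\frac12$ for all $i$, and $|Q_*[x^A]-R_*[x^A]|\leqslant2^{-m/(3\ln m)}$ for $|A|\leqslant k$.

*Proof.* Let $u=m-1$, $\Gamma=2^{\lfloor m/\ln m\rfloor}$, $M=2^u/\Gamma$ and $J=M/\Gamma$. Choose $a=(a_1,\dots,a_u)$ uniformly from $[M]^u$. For $A\subseteq[u]$, $|A|\leqslant k$, and an integer $t$, let $N_A(t)$ count the $x\in\{0,1\}^u$ with $\langle a,x\rangle=t$ and $x^A=1$. Let $\bar N_A(t)$ be the average of $N_A(t+1),\dots,N_A(t+J)$. The index $A=\emptyset$ is omitted.

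For $j\in[J]$,

$$\mathbb E\sum_t[N_A(t)-N_A(t+j)]^2=2\sum_{x,x'}\big[\Pr(\langle a,x-x'\rangle=0)-\Pr(\langle a,x-x'\rangle=j)\big],$$

summing over the pairs of points that have ones on $A$. The bracket equals one if $x=x'$, and is not positive if $x$ and $x'$ differ in one coordinate. Otherwise it is at most $j/M^2$. Indeed, neighboring probabilities of a sum or difference of two of the $a_i$ differ by at most $M^{-2}$, and convolution preserves this property. The whole expression is thus at most $2(2^u+4^uJ/M^2)=2^{u+2}$.

Put $\Delta(t)^2=\sum_A[N_A(t)-\bar N_A(t)]^2$. By convexity, $\mathbb E\sum_t\Delta(t)^2\leqslant2^{u+2}m^k$. Counting pairs again, $\mathbb E\sum_tN(t)^2\leqslant2^u+4^u/M\leqslant2^{u+1}\Gamma$. Given $a$, choose $t$ with probability $N(t)/2^u$. It takes at most $mM$ values, so

$$\mathbb E\,N(t)\leqslant2\Gamma,\qquad\mathbb E\,\frac{\Delta(t)^2}{N(t)}\leqslant4m^k,\qquad\mathbb E\,\frac1{N(t)}\leqslant\frac m\Gamma .$$

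By Markov's inequality, for some $a$ and $t$ none of the three variables exceeds four times its bound. Then $1\leqslant N(t)\leqslant8\Gamma$ and $\Delta(t)/N(t)\leqslant8\sqrt{m^{k+1}/\Gamma}$.

Consider the uniform pm's on the sets $\{\langle a,x\rangle=t\}$ and $\{t<\langle a,x\rangle\leqslant t+J\}$. For large $m$ the second set has $J\bar N(t)\geqslant J/2=2^{m-o(m)}$ points. The means of $x^A$ under the two pm's are $N_A(t)/N(t)$ and $\bar N_A(t)/\bar N(t)$. They differ by at most $2\Delta(t)/N(t)$.

Choose $a_m\geqslant0$ and a bit $c$ so that $a_m(2c-1)=\sum_{i\leqslant u}a_i-2t$. Append $x_m=c$ to both pm's, and average each with its image under the complementation of all bits. This gives $Q_*$ and $R_*$, and $|G|=2N(t)$. The averaging does not decrease entropy, and it multiplies the bound on the differences of moments by at most $2^k$. For large $m$ the resulting bound is below $2^{-m/(3\ln m)}$. □

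*Proof of Theorem 4.1.* Let

$$L=\lfloor\ln n\rfloor,\qquad m=\lfloor n/(L^2+1)\rfloor,\qquad K=\lfloor\sqrt n/L^{2k+3}\rfloor,\qquad\theta=2^{-m/(3\ln m)} .$$

The set $V$ will contain $L^2$ *blocks* $\{(p,c,i)\colon i\in[m]\}$, indexed by a row $p\in[L]$ and a column $c\in[L]$. A block is *free* if $p\leqslant\alpha L$. The union $U$ of the free blocks has $(\alpha+o(1))n$ elements. Two different elements of the same free block form a *free pair*.

*The chain.* A *placement* $\pi$ consists of rows $p_1<\dots<p_k$ with $p_k>\alpha L$ and of distinct columns $c_1,\dots,c_k$. For $\mathbf i\in[m]^k$ let $I(\pi,\mathbf i)=\{(p_t,c_t,i_t)\colon t\in[k]\}$. The cyclic shift of $(c_1,\dots,c_k)$ splits the placements into orbits $\pi_1,\dots,\pi_k$ of size $k$. For each orbit a $k$-subset of $V$ outside the blocks is *reserved*, these sets being pairwise disjoint. Let $E$ be a set of $k-2$ further elements of $V$.

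For each orbit list first its reserved set. Then list $I(\pi_1,\mathbf i),\dots,I(\pi_k,\mathbf i)$, with $\mathbf i$ running through $[m]^k$ lexicographically. The concatenation of these lists is a sequence $I_1,\dots,I_\nu$ of distinct sets. There are $(1-\alpha^k+o(1))L^{2k}/k!$ placements, so $\nu\sim(1-\alpha^k)d$. Since $k\ln\lambda\sim\frac12\ln d$, the number

$$\varepsilon=\lambda^{-k\nu}$$

has the order stated in the theorem. Let $z^*=1_{I_\nu}$.

*The rules.* The pairs $(I_j,I_{j+1})$ are exactly the steps of the following rules, at most $2k+1$ per orbit.

- For $1\leqslant j<k$, one rule passes from $\pi_j$ to $\pi_{j+1}$ and keeps $\mathbf i$.
- For $u\in[k]$, one rule passes from $\pi_k$ to $\pi_1$. It keeps $i_t$ for $t<u$, raises $i_u<m$ by one, and replaces $i_t=m$ by $1$ for $t>u$.
- At most two rules with one-element domains enter and leave the reserved set.

One more rule is added for each free block and each of the $\lceil\log_2m\rceil$ binary digits of $i-1$. Its sets $J_1,J_2$ split the block according to this digit, and $J_3,\dots,J_k$ are the singletons of $E$. Its mapping $\tau_t$ is constant, equal to the $t$th element of $I_1$. The steps of the added rules are the pairs $(E\cup A,I_1)$ with $A$ a free pair.

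Altogether $h=O(L^{2k})$ and $r=O(n/L^{2k+3})$. The registers, $\zeta$, $E$ and the reserved sets take $O(n/L^3)$ coordinates, so they fit beside the blocks for large $n$. All unused coordinates are put into $V$.

*The polynomial.* With the integers of Lemma 7.3 let

$$g(x)=\sum_{p\leqslant\alpha L,\ c\in[L]}\Big[\sum_{i\in[m]}a_i\,(2x_{p,c,i}-1)\Big]^2=g_2(x)+g_1(x).$$

Here $g_1$ is affine, and $g_2$ is a combination of the monomials of the free pairs with the coefficients $8a_ia_j\geqslant0$. Put

$$W=x^Eg_2+8\,(\max\nolimits_ia_i^2)\sum\nolimits_{j=1}^{\nu}\lambda^{kj}x^{I_j},\qquad W'=x^Eg_1 .$$

Then $W+W'\geqslant0$, and the inequality in (4) holds.

To verify the rest of (4), consider first a step that involves a reserved set. The other $k$-subsets of $I\cup I'$ mix reserved and nonreserved elements, which no monomial of $W$ does. In any other step, $I\cup I'$ has one element in each of $2k$ different blocks, so it contains no free pair. These blocks form a cycle of length $2k$ in which neighbors share a row or a column. The only $k$-subsets of the cycle without neighbors correspond to $I$ and $I'$. Hence no other $I_j$ is contained in $I\cup I'$.

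Lemma 7.2 thus yields $w^*$ and $Y$. Let $Z_0$ be the set of the points $(x,1,0)$ with $x=0$ outside $U\cup E$, and let $Z_1\subseteq Z_0$ be given by $x^E=1$. No $I_j$ is contained in $U\cup E$, so $w^*=x^Eg$ on $Z_0$. Enlarge $Y$ by the points of $Z_0\setminus Z_1$ that have at most $k$ ones in $U$. Then $w^*$ still vanishes on $Y$, the size of $Y$ is $O(hn^k)$, and (5) and (6) remain valid.

*Comparison of means.* Identify $Z_1$ with $\{0,1\}^U$. Let $Q_0$ and $R_0$ be the pm's on $Z_1$ that are products, over the free blocks, of copies of $Q_*$ and $R_*$, respectively. Then $Q_0[w^*]=0$ and $H(R_0)=(\alpha+o(1))\,n\ln2$. For $A\subseteq U$, $|A|\leqslant k$, the means of $x^A$ under $Q_0$ and $R_0$ differ by at most $k\theta$. If $|A|\leqslant2$ they coincide, unless $A$ is a free pair.

Let $w\in\mathcal W$ be nonnegative, $\Omega=\max_Yw$, and $A$ be a free pair. Applying (6) along $E\cup A,I_1,\dots,I_\nu$ gives

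$$w_{E\cup A}\leqslant\varepsilon\,w_{I_\nu}+C\,\Omega\sum\nolimits_{j\geqslant1}\lambda^{-kj}\leqslant\varepsilon\,w_{I_\nu}+C\,\Omega .$$

By (5), $w_{I_\nu}\leqslant w(z^*)+2^k\Omega$ and $w_{E\cup A}\geqslant-2^k\Omega$. Therefore

$$|w_{E\cup A}|\leqslant\varepsilon\,w(z^*)+2C\,\Omega .\tag{7}$$

For $F\subseteq E$ let $w^F$ be the polynomial on $\{0,1\}^U$ obtained by restricting $w$ to the points of $Z_0$ whose ones in $E$ form the set $F$. Thus $w^E$ is the restriction of $w$ to $Z_1$. If $F\neq E$, the coefficients of $w^F$ are at most $2^k\Omega$ in absolute value, by Fact 2.4 and the enlargement of $Y$. The sum $\sum_F(-1)^{|E\setminus F|}w^F$ is a quadratic, and its coefficient at a pair $A$ is $w_{E\cup A}$. Using (7) and $C\geqslant4^k$,

$$R_0[w]-Q_0[w]\leqslant k\theta d\,\big[\varepsilon\,w(z^*)+3C\,\Omega\big].$$

If $Q_Y$ is the uniform pm on $Y$ then $\Omega\leqslant|Y|\,Q_Y[w]$. Here $\ln\frac1\theta$ has the exact order $n/L^3$, whereas $\ln(Cd\,|Y|)=O(n/L^{2k+2})$. Hence for large $n$, and all nonnegative $w\in\mathcal W$,

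$$R_0[w]\leqslant Q_0[w]+n^{-2}Q_Y[w]+\varepsilon\,w(z^*).\tag{8}$$

*The example.* Let $Q_1=(1-n^{-2})Q_0+n^{-2}Q_Y$, $Q=\Pi_{Q_1}$ and $P=(1-\varepsilon)Q+\varepsilon\,\delta_{z^*}$. If $e^{-w}\in\mathcal E$ then $w\geqslant0$ and $R_0[w]\geqslant H(R_0)$. Since $Q[w]=Q_1[w]$, inequality (8) implies $P[w]\geqslant(1-\varepsilon)(1-n^{-2})H(R_0)$. By Fact 2.1,

$$H(\Pi_P)\geqslant(\alpha-o(1))\,n\ln2 .$$

It remains to estimate the entropy of $Q$. As $Q[w^*]=Q_1[w^*]=0$, this pm is carried by the zeros of $w^*$. By Lemma 7.3 *(i)*, only $2^{o(n)}$ of these zeros belong to $Z_1$. The set $Z_1$ is obtained by fixing at most $n$ coordinates, and $Q$ has the same one-dimensional marginals as $Q_1$. Hence $Q(Z\setminus Z_1)\leqslant n\cdot n^{-2}$, and $H(Q)=o(n)$. By Fact 2.2 also $H(P)=o(n)$, and the assertion follows from $D(P\|\mathcal E)=H(\Pi_P)-H(P)$. □
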